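# Which $f$-Divergences Prevent Likelihood Displacement? Sharp Thresholds for $f$-DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with DPO can drive the probabilities of preferred responses to zero. Pipano et al. (2026) proposed to counter this likelihood displacement through the choice of the generator $f$ in $f$-DPO, and asked for a sufficient condition on $f$. We give a condition that is necessary and sufficient for full-batch gradient training of models with a uniformly well-conditioned tangent kernel.

Consider DPO-inducing generators with $f''>0$ that do not oscillate near zero. When each prompt has a single winner, $f$ rules out displacement if and only if
$$-f'(t)=o\big((\log\log(1/t))^2\big)\qquad (t\to0^+).$$
Below this threshold, the probability of every winner tends to one. Otherwise, two comparisons and four parameters suffice to send a winner's probability to zero. DPO, $\chi$PO and SquaredPO all fail. For general acyclic preferences and concave $f'$, the threshold is $o(\log\log(1/t))$. For cyclic preferences, no such generator succeeds. These results lead to SlowPO, an $f$-DPO loss with no extra hyperparameter that provably avoids displacement on all acyclic data.

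## 1 Introduction

Direct preference optimization (DPO; Rafailov et al., 2023) aligns a language model by fitting its log-probability ratios to pairwise preferences. A known failure of the method is *likelihood displacement*: the winner and the loser of a comparison both lose probability, and the mass moves to responses that nobody rated. This can undo the intended alignment (Razin et al., 2025).

Replacing the KL regularizer behind DPO by an $f$-divergence gives the $f$-DPO family (Wang et al., 2024). Pipano et al. (2026) determined which generators yield such a loss, and called them *DPO-inducing*. They also proposed a criterion against displacement, $\arg\min f\ge1$, and used it to design SquaredPO. They left two matters open: a sufficient condition, and an analysis of training dynamics instead of optimal solutions. We address both.

Our first contribution is a sufficient condition. If $f'$ diverges slowly enough at zero, gradient training moves all probability to the undefeated responses. This holds for any number of comparisons and for a tangent kernel that couples them and changes over time, provided it stays well conditioned.

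Our second contribution is the matching converse, which also covers nonconvex $f$. Above the threshold, a small log-linear model cannot fit the data without a winner's probability tending to zero. The resulting characterization depends only on the growth of $f'$ at zero. The location of the minimum of $f$ plays no role.

Finally, we exhibit a generator below both thresholds. Its loss, SlowPO, also enjoys a lower bound on winner probabilities at all times and a guarantee for models with few parameters.

## 2 Preliminaries

A dataset is a list of $N$ comparisons between distinct responses to a common prompt. We index the in-sample prompt–response pairs by $i\in[n]$ and let $S_x$ be the indices belonging to prompt $x$. We write $e=(i,j)$ for a comparison that $i$ wins and $j$ loses. A response is *undefeated* if it is in-sample and never loses.

A dataset is *acyclic* if its comparisons contain no directed cycle. It is *single-winner* if all comparisons at a prompt have the same winner. The usual format of one pair per prompt is single-winner.

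Response sets are finite, policies are positive, and each prompt has an out-of-sample response. Let $p_i$ and $q_i$ be the probabilities of $i$ under the policy $\pi$ and the reference $\pi_{\rm ref}$. Define
$$z_i=\log\frac{p_i}{q_i},\qquad \nu_x=1-\sum_{i\in S_x}p_i,\qquad \zeta_i=\log\frac{p_i}{\nu_x}\quad(i\in S_x).$$
Thus $\nu_x$ is the out-of-sample mass. For $\beta>0$ and the sigmoid $\sigma$, the $f$-DPO loss is
$$L=\sum_{e=(i,j)}-\log\sigma\big(\beta f'(p_i/q_i)-\beta f'(p_j/q_j)\big).\tag{1}$$
It is a function of the log-odds vector $\zeta\in\mathbb R^n$. We write $G=\nabla_\zeta L$.

Pipano et al. (2026, Corollary 1) show that a continuously differentiable generator for which $f'(0^+)$ exists is DPO-inducing exactly when $f'(0^+)=-\infty$. We measure the speed of this divergence by
$$H(u)=-f'\big(\exp(-e^u)\big),\qquad\text{so that}\qquad -f'(t)=H(\log\log(1/t)).$$

**Definition 1.** A function $f\in C^2(0,\infty)$ is a *tame generator* if $f'(0^+)=-\infty$, $H$ is $C^2$ with $H'>0$ for large $u$, and each of $uH''/H'$, $H/u$ and $H/u^2$ has a limit in $[-\infty,\infty]$ as $u\to\infty$.

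Beyond smoothness and the DPO-inducing property, this only excludes oscillation at zero. The limits exist whenever $f'$ is given near zero by a formula in arithmetic operations, $\exp$ and $\log$ (Hardy, 1910).

**Definition 2.** A *regular run* is a locally Lipschitz path $\zeta(\tau)$, $\tau\ge0$, that starts at $\pi_{\rm ref}$ and satisfies
$$\frac{dL}{d\tau}\le-\lambda\|G\|^2,\qquad \Big\|\frac{d\zeta}{d\tau}\Big\|\le\Lambda\|G\|$$
almost everywhere, for some constants $\Lambda\ge\lambda>0$. We put $\kappa=\Lambda/\lambda$.

This is a form of the classical angle condition (Absil et al., 2005), and $\kappa$ may be arbitrarily large.

**Lemma 1** (Proof in Appendix B). *Consider an autoregressive softmax model with responses of bounded length. Let $\Gamma$ be the Gram matrix of the parameter gradients of the next-token logits at prefixes of in-sample responses. If the spectrum of $\Gamma$ stays in a compact subset of $(0,\infty)$ during training, then gradient flow from $\pi_{\rm ref}$ is regular. So is linearly interpolated gradient descent with a constant step of at most $1/(2M)$, when the parameter gradient of the loss is $M$-Lipschitz.*

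The spectral hypothesis holds automatically for last-layer training and for linearized networks whenever $\Gamma$ is nonsingular, because $\Gamma$ is then constant.

## 3 Displacement under $f$-DPO Training

We ask that training fit the data without abandoning it.

**Definition 3.** A generator is *displacement-proof* on a class of datasets if, for every dataset in the class, every $\pi_{\rm ref}$ and every $\beta>0$, each regular run satisfies $L\to\inf L$ and $\limsup_{\tau\to\infty}\nu_x<1$ at all prompts.

### 3.1 Does the Minimizer of $f$ Matter?

Adding $c(t-1)$ to $f$ changes neither the divergence nor the loss (1), so it does not change training. However, if $f$ is strictly convex, the choice $c=-f'(t_0)$ moves its minimizer to any prescribed $t_0>0$. For example, $t\log t-t+1$ is minimized at $1$ and generates exactly DPO.

The condition $\arg\min f\ge1$ is therefore informative about the auxiliary partial-sum problem for which Pipano et al. derived it, but it cannot determine the outcome of training.

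### 3.2 Which $f$-s Prevent Displacement?

**Theorem 1** (Proof in Appendix A.1). *Let $f$ be a tame generator with $f''>0$. Suppose that one of the following holds:*

- *(A) The dataset is single-winner and $H(u)=o(u^2)$.*
- *(B) The dataset is acyclic, $H(u)=o(u)$, and $f'$ is concave.*

*Then, for every $\beta>0$ and every regular run, $L\to0$ and the total probability of the undefeated responses tends to $1$ at each prompt. If $H(u)=O(u)$, then also $\nu_x=O(\tau^{-\eta})$ for some $\eta>0$.*

The KL, reverse KL, Jensen–Shannon and $\chi$PO generators all have concave $f'$. Growth is the restrictive hypothesis.

The difficulty is that neither $\nu_x$ nor the probability of a winner is monotone, since comparisons interfere through the kernel. We fix a late point of the run and integrate a differential inequality toward it. This shows that the loss falls very little just before that point. Keeping or creating out-of-sample mass would force it to fall more.

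### 3.3 Which $f$-s Do Not?

**Theorem 2** (Proof in Appendix A.2). *Let $f$ be a tame generator, convex or not. In each case below there are a two-prompt dataset and a regular gradient flow of a log-linear model such that, if $L\to\inf L$, then $\nu_x\to1$ at one prompt.*

1. *If $H(u)\ne o(u^2)$: for every $\beta$, with one comparison per prompt and four parameters.*
2. *If $H(u)\ne o(u)$: for all large $\beta$, with at most three acyclic comparisons and at most five parameters.*
3. *For every $f$ and $\beta$: with three comparisons, two of which are opposite, and four parameters.*

*In case 1, $L\to0$ does hold whenever $f''>0$ on $(0,5/2]$.*

The last condition covers SquaredPO, whose generator $\frac12(\log t)^2$ has $f''>0$ on $(0,e)$. The two theorems together give the characterization.

**Corollary 1.** *Let $f$ be a tame generator with $f''>0$.*

1. *It is displacement-proof on single-winner data if and only if $-f'(t)=o((\log\log(1/t))^2)$.*
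2. *If $f'$ is concave, it is displacement-proof on acyclic data if and only if $-f'(t)=o(\log\log(1/t))$.*
3. *It is never displacement-proof on arbitrary data.*

| Generator | Order of $H(u)$ | Displacement-proof, single-winner | Displacement-proof, acyclic |
|---|---|---|---|
| SquaredPO | $e^u\exp(e^u)$ | no | no |
| Reverse KL ($-\log t$), Jeffreys | $\exp(e^u)$ | no | no |
| KL (DPO), Jensen–Shannon, $\chi$PO | $e^u$ | no | no |
| $f'(t)=\operatorname{arsinh}(\log t)$ | $u$ | yes | no |
| SlowPO (§4) | $\log u$ | yes | yes |

**A note on the exponent.** The following heuristic explains the square. A loser with log-ratio $-s$ is pushed down with a force of about $e^{-\beta H(\log s)}/s$, and shared parameters pass this force to the winner of a second pair. If that pair's loser has log-ratio $-Ks$, its winner is pushed back up with a force of about $e^{-\beta H(\log Ks)}$. The restoring force prevails when $\beta H'(\log s)\log K<\log s$. Requiring this for every $K$ gives $H'(u)=o(u)$.

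## 4 SlowPO

Define
$$\psi(v)=\begin{cases}v,&v\ge0,\\-\log\big(1+\log(1-v)\big),&v<0.\end{cases}$$
SlowPO applies $\psi$ to the two implicit rewards of DPO:
$$L_{\rm SlowPO}=\sum_{(x,y_w,y_l)}-\log\sigma\left(\psi\Big(\beta\log\frac{\pi(y_w|x)}{\pi_{\rm ref}(y_w|x)}\Big)-\psi\Big(\beta\log\frac{\pi(y_l|x)}{\pi_{\rm ref}(y_l|x)}\Big)\right).$$
This is (1) with $f'(t)=\psi(\beta\log t)/\beta$. The generator is strictly convex and DPO-inducing, so SlowPO arises from a regularized RLHF objective just as DPO does. The two losses have the same gradient at $\pi_{\rm ref}$.

**Theorem 3** (Proof in Appendix A.3). *SlowPO has the following properties.*

- *(a) On acyclic data with $\beta\le1/2$, and on single-winner data with any $\beta$, all conclusions of Theorem 1 hold.*
- *(b) On single-winner data whose winners have reference probability at most $1/2$, every regular run satisfies*
$$\pi_\tau(y_w|x)\ge e^{-B/\beta}\,\pi_{\rm ref}(y_w|x)\qquad\text{for all winners and all }\tau\ge0,$$
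*where $B$ depends only on $N$ and $\kappa$.*
- *(c) Take single-winner data and a log-linear model $\pi_\theta(y|x)\propto\exp\langle\theta,\xi(x,y)\rangle$ of any dimension. Suppose some parameter makes every winner the unique most likely response to its prompt. If gradient flow from $\pi_{\rm ref}$ ever reaches $L<\log2$, then the probability of every winner tends to $1$.*

By Theorem 2, no value of $\beta$ gives DPO or SquaredPO a bound like (b). Part (c) needs no assumption on the kernel, and its hypothesis on the model is necessary for its conclusion.

## 5 Related Work

The closest work is Pipano et al. (2026), which poses our question and builds on the analysis of optimal solutions by Asadi et al. (2025). Their experiments find less displacement with SquaredPO than with DPO over four epochs. This is compatible with Theorem 2, which concerns the limit on a worst-case instance. Huang et al. (2025) prove statistical guarantees for the $f$-DPO instance $\chi$PO.

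On the dynamical side, Razin et al. (2025), Yuan et al. (2024) and Chen et al. (2026) relate the instantaneous change in a winner's likelihood to the geometry and weighting of the two gradients. Xu et al. (2026) solve margin equations for two completions. Sasaki and Sato (2026) use the max-margin limit of linearized DPO. Our results concern the limiting probabilities themselves, across generators. That the tail of a loss can determine the limit of gradient descent is known in linear classification (Ji et al., 2020).

Weakening the push on unlikely losers is an existing idea. Mouiche and Bahi (2026) gate that gradient. Cho et al. (2025) bound the loser's term and prove a lower bound on the winner's probability for a single comparison, under any monotone descent. Their loss applies different functions to the winner and the loser, so it is not an $f$-DPO loss. A DPO-inducing generator must leave the loser's term unbounded, and we determine how fast it may grow. The small-loss hypothesis in Theorem 3(c) follows Lyu and Li (2020).

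## 6 Conclusion

For well-conditioned gradient training, the growth of $f'$ at zero decides whether $f$-DPO can lose all in-sample probability. The threshold is $(\log\log(1/t))^2$ for single-winner data and $\log\log(1/t)$ for acyclic data. The standard generators exceed both, and SlowPO lies below both.

**Limitations.** We do not treat minibatch noise or momentum, and for nonlinear networks the kernel condition is an assumption. Sufficiency is proved only for $f''>0$, with concave $f'$ in the acyclic case. The constant $B$ is doubly exponential in $N\kappa\log(2N\kappa)$, so Theorem 3(b) is qualitative. Concentration on the training winners does not imply generalization, and we report no experiments.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that do not depend on time and may change between lines. "Eventually" means at all sufficiently large times. Put
$$\varphi(z)=\beta f'(e^z),\qquad w=\varphi',\qquad \Phi(s)=-\varphi(-s)=\beta H(\log s),\qquad W(s)=\Phi'(s)=w(-s).$$
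Lemma 2 in Appendix B collects the properties of $\Phi$ and $W$ that we use.

Write $r_i=\varphi(z_i)$ and $w_i=w(z_i)$. For $e=(i,j)$, write $m_e=r_i-r_j$ and $\sigma_e=\sigma(-m_e)$. Since $z_i\le U:=\max_j\log(1/q_j)$, we always have $r_i\le C$. Define
$$b_i=\frac{\partial L}{\partial r_i}=\sum_{e\text{ lost by }i}\sigma_e-\sum_{e\text{ won by }i}\sigma_e,\qquad \mu_x=\sum_{e=(i,j)\text{ at }x}\sigma_e(w_i-w_j).$$
Within a prompt, $\partial z_j/\partial\zeta_i=\mathbf 1_{i=j}-p_i$. Hence
$$G_i=w_ib_i+p_i\mu_x,\qquad \sum_{i\in S_x}G_i=-\nu_x\mu_x.\tag{2}$$

On a regular run, let $s(\tau)=2\int_0^\tau\|\dot\zeta\|$. Then
$$|dz_i|\le ds,\qquad |d\log\nu_x|\le ds,\qquad z_i\ge-s,\qquad -dL\ge\frac{\|G\|}{2\kappa}\,ds.\tag{3}$$

The loss of a single comparison is $\ell_e=\log(1+e^{-m_e})$, and $\sigma_e=1-e^{-\ell_e}$. Since $L\le L(0)=N\log2$, a comparison of largest loss satisfies
$$\sigma_e\ge L/(2N),\qquad m_e\le\log(N/L).\tag{4}$$
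When $L\le1$, every comparison satisfies
$$m_e\ge-\log(2L).\tag{5}$$

### A.1 Proof of Theorem 1

Here $w>0$ everywhere. In case (B), let $F=\|G\|$. In case (A), let
$$F=\sum_{e=(i,j)}\sigma_e\big[(1-p_i)w_i+p_iw_j\big].$$
By (2), the latter is the sum of $|G_i|$ over the winners. In both cases, (3) gives
$$-dL\ge cF\,ds.\tag{6}$$

**Step 1: All margins grow.** We claim that
$$F\ge cL\min_iw_i.\tag{7}$$
In case (A) this follows from (4).

In case (B), choose labels $k_i\in[n]$ with $k_j>k_i$ for every comparison $(i,j)$. Let $\bar k_x$ be their average over $S_x$ with weights $p_i/w_i$, and put $v_i=(\bar k_x-k_i)/w_i$. Then $\sum_{i\in S_x}p_iv_i=0$, so (2) gives
$$-\langle G,v\rangle=\sum_{e=(i,j)}\sigma_e(k_j-k_i)\ge\frac{L}{2N}.$$
Since $\|v\|\le n^{3/2}/\min_iw_i$, we obtain (7).

In particular $G$ never vanishes, and $\|\dot\zeta\|\ge\lambda\|G\|$ lets us use $s$ as the time variable. Moreover $s\to\infty$. Otherwise $\zeta$ would converge to a point with $G\ne0$, forcing $L\to-\infty$.

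By Lemma 2, the minimum of $w$ on $[-s,U]$ is $W(s)$ for large $s$. Hence $-d\log L/ds\ge cW(s)$, and $L\le Ce^{-c\Phi(s)}\to0$. By (5), there is $\delta\in(0,1)$ such that eventually $m_e\ge\delta\Phi(s)$ for all $e$. Consequently $z_j\to-\infty$ for every $j$ that loses a comparison. It remains to bound $\nu_x$.

**Step 2: Winners stay far above their losers.** Let $a=\delta/3$. For $e=(i,j)$, put $D=-z_j\le s$. Eventually, by Lemma 2,
$$r_i\ge-\Phi(D)+\delta\Phi(s)\ge-(1-\delta)\Phi(D)\ge-\Phi(D^{1-a}).$$
Thus $z_i\ge-D^{1-a}$ and $w_i\ge W(D^{1-a})$. Because $W(D)=D^{-1+o(1)}$ and $D\to\infty$, eventually
$$w_i\ge W(s^{1-a}),\qquad w_i\ge2w_j.\tag{8}$$
It follows that $\mu_x\ge0$ and
$$F\ge c\,\nu_x\sigma_ew_i\qquad\text{for every }e=(i,j)\text{ at }x.\tag{9}$$
In case (A), inequality (9) holds because $1-p_i\ge\nu_x$. In case (B), it holds because $\sqrt n\,F\ge\nu_x\mu_x\ge\nu_x\sigma_ew_i/2$.

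**Step 3: Approximate convexity.** Fix a large $S$ and put $R=S^{1-a/2}$. We claim that, with $C$ independent of $S$,
$$L(s)-L(S)\le CF(s)\,(S-s+R)\qquad(S/2\le s\le S).\tag{10}$$
Let $\Delta_i=r_i(s)-r_i(S)$, and evaluate all other quantities at $s$. The loss is convex in $r$, so $L(s)-L(S)\le\sum_ib_i\Delta_i$.

If $i$ wins some comparison, then (8) gives
$$\frac{|\Delta_i|}{w_i}\le\frac{\Phi(S)+C}{W(S^{1-a})}=S^{1-a+o(1)}\le R.\tag{11}$$
If $j$ loses some comparison, then $w$ is increasing on $(-\infty,z_j]$. Since $\varphi$ is increasing and $z_j(S)\ge z_j(s)-(S-s)$,
$$\Delta_j\le w_j(S-s).\tag{12}$$

*Case (A).* Here $\sum_ib_i\Delta_i=\sum_{e=(i,j)}\sigma_e(\Delta_j-\Delta_i)$. By (8), $w_j\le(1-p_i)w_i+p_iw_j$. By (12), the terms $\Delta_j$ therefore contribute at most $F\cdot(S-s)$.

For the other terms it suffices to show $-\Delta_i\le2R(1-p_i)w_i$. If $p_i\le1/2$, this follows from (11). If $p_i>1/2$, then $z_i\in[-\log2,U]$, where $c\le w\le C$. Also $z_i$ can rise by at most $\log(1/p_i)\le2(1-p_i)$. The bound again follows for large $S$.

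*Case (B).* By (2),
$$\sum_ib_i\Delta_i=\sum_iG_i\frac{\Delta_i}{w_i}+\sum_x\mu_x\sum_{i\in S_x}\frac{-p_i\Delta_i}{w_i}.$$
A response that never wins has $G_i\ge0$, because $\mu_x\ge0$. Thus (11) and (12) bound the first sum by $CF\cdot(S-s+R)$.

For the second sum, $r_i$ is a concave function of $p_i$ with derivative $w_i/p_i$. Hence $-p_i\Delta_i/w_i\le p_i(S)-p_i(s)$, and each inner sum is at most $\nu_x$. Finally, $\mu_x\nu_x\le\sqrt n\,F$ by (2). This proves (10).

**Step 4: The loss falls little on $[S-R,S]$.** Let $E(s)=L(s)-L(S)$. By (6) and (10), we have $-E'\ge c_0E/(S-s+R)$ with $c_0>0$ independent of $S$. So $E(s)(S-s+R)^{-c_0}$ is nonincreasing on $[S/2,S]$. Comparing its values at $S/2$ and $S-R$ gives
$$L(S-R)-L(S)\le L(S/2)\,(4R/S)^{c_0}=C\,L(S/2)\,S^{-c_0a/2}.\tag{13}$$

**Step 5: The loss is nearly as small as the path length permits.** We claim that
$$L(S/2)\le e^{-\Phi(S)}S^{o(1)}.\tag{14}$$
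In case (B) this is immediate from $\Phi(S)=o(\log S)$.

In case (A), let $Y=\log(N/L)$, and let $e=(i,j)$ be a comparison of largest loss at the current time. By (4) and (6), there is a constant $\gamma\in(0,1)$ with
$$Y'\ge2\gamma\big[(1-p_i)w_i+p_iw_j\big].\tag{15}$$
Let $C_0=|\varphi(-\log2)|$. Suppose that $s$ is large and $Y<\Phi(\gamma s)-C_0$.

- If $p_i\le1/2$, then $w_i\ge W(s^{1-a})\ge W(\gamma s)$.
- If $p_i>1/2$, then $-r_j=m_e-r_i\le Y+C_0<\Phi(\gamma s)$. So $z_j>-\gamma s$ and $w_j\ge W(\gamma s)$.

In both cases $Y'\ge\gamma W(\gamma s)$. Thus $Y-\Phi(\gamma s)$ cannot decrease while it is below $-C_0$, and so it is bounded below. This gives $L(s)\le Ce^{-\Phi(\gamma s)}$. Since $\Phi(S)-\Phi(\gamma S/2)=o(\log S)$ by Lemma 2, (14) follows.

**Step 6: Out-of-sample mass forces the loss to fall.** Let $\varepsilon=\nu_x(S)/4$. On $[S-R,S]$ we have $0\le m_e\le\Phi(S)+C$, and hence $\sigma_e\ge ce^{-\Phi(S)}$. We claim that
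$$\int_{S-R}^SF\,ds\ge c\,\varepsilon\,e^{-\Phi(S)}.\tag{16}$$
If $\nu_x\ge\varepsilon$ throughout the interval, this follows from (8), (9) and $R\,W(S^{1-a})\ge1$.

Otherwise, there is a subinterval on which $\nu_x$ passes from $\varepsilon$ to $2\varepsilon$ while staying between these values. Its length is at least $\log2$, by (3). At each of its points $\nu_x\le1/2$, so some $i\in S_x$ has $p_i\ge1/(2n)$. For large $S$ this response loses no comparison, by Step 1, so it wins one. It also has $w_i\ge c$. Now (9) yields (16).

Combining (6), (13), (14) and (16),
$$\nu_x(S)\le S^{-c_0a/2+o(1)}\longrightarrow0.$$

Finally, (7) gives $ds/d\tau\ge cW(s)L\ge cW(s)e^{-\Phi(s)}$. If $H=O(u)$, the right side is eventually at least $s^{-K}$ for some $K>0$. Then $s\ge c\tau^{1/(K+1)}$, which gives the stated rate. ∎

### A.2 Proof of Theorem 2

In every construction, each prompt has one out-of-sample response, whose logit is $0$. The in-sample logits are then the $\zeta_i$, and they are an invertible linear function of the parameters. Gradient flow is therefore regular. A solution exists for all time, since the gradient is continuous and $\int\|\dot\theta\|^2\le L(0)$. We write $[v]_+=\max(v,0)$.

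**Cases 1 and 2.** In case 2 we may assume $H=o(u^2)$, since otherwise case 1 applies. Then $w$ is bounded on $(-\infty,U]$ and increasing near $-\infty$. Let $\rho$ be the constant of Lemma 2(b).

- In case 1, take $k=2$ and $\varepsilon\in(0,1/2)$ with $\beta\rho\log(1/(2\varepsilon))\ge2$.
- In case 2, take $k=3$ and $\varepsilon=1/2$.

Prompt $x$ has the consecutive comparisons $1\succ\dots\succ k$. Prompt $x'$ has $4\succ5$. The logits are
$$\zeta_1=\alpha,\qquad\zeta_k=\alpha-d,\qquad\zeta_4=\theta_4-\varepsilon d,\qquad\zeta_5=\theta_5-5d/\varepsilon,$$
together with $\zeta_2=\alpha-d_2$ when $k=3$. Start from $\alpha=\theta_4=\theta_5=\log2$ and $d=d_2=0$. Gradient flow satisfies
$$\dot\alpha=\nu_x\mu_x,\qquad\dot\theta_4=-G_4,\qquad\dot\theta_5=-G_5,\qquad\dot d=G_k+\varepsilon G_4+5G_5/\varepsilon.$$
Consequently,
$$I(\tau):=\int_0^\tau G_k=(1+\varepsilon^2)d+\varepsilon\zeta_4+5\theta_5/\varepsilon+\text{const}.\tag{17}$$

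In case 1, all $q_i$ equal $2/5$. If $f''>0$ on $(0,5/2]$, then all $w_i$ are positive, so (7) holds and $s\to\infty$ as in Step 1 of A.1. Lemma 2(b) gives $\min_iw_i\ge c/s$ eventually, and hence $L\to0$. This proves the last sentence of the theorem.

From now on assume only that $L\to0$. We show that $\zeta_4\to-\infty$.

*Step 1: The bottom responses keep being pushed down.* Every loser has $z_j\to-\infty$. Since $\varphi$ is increasing near $-\infty$, eventually $z_i>z_j$ in every comparison, and so $d>0$. Put $D=-z_k$ and $D'=-z_5$. The losers' probabilities tend to zero, so the two log-normalizers are $[\alpha]_++O(1)$ and $[\zeta_4]_++O(1)$. Therefore
$$D=d+[-\alpha]_++O(1),\qquad D'=5d/\varepsilon-\theta_5+[\zeta_4]_++O(1).\tag{18}$$

Let $\sigma_*$ and $\sigma'$ be the weights $\sigma_e$ of $(k-1,k)$ and $(4,5)$. Eventually $\sigma_*\ge ce^{-\Phi(D)}$, and
$$G_k\ge\tfrac12\sigma_*W(D),\qquad G_5\ge\tfrac12\sigma'W(D').\tag{19}$$
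To check (19) at a prompt with one comparison, write $G_j=\sigma_e[(1-p_j)w_j+p_jw_i]$. Here $w_i\ge-C$, and $p_j\le e^{z_j}=o(w_j)$ by Lemma 2(b). For $k=3$, write $G_3=\sigma_*W(D)+O(e^{-D})$. The error is negligible because $\Phi(D)=o(\log^2D)$.

In particular, $\theta_5\le C$ and $I$ is eventually increasing.

*Step 2: Response 5 falls further than response $k$.* Consider a late time at which $\alpha$ is sufficiently negative.

- If $k=2$, then $w_1>0$, so $\dot\alpha\ge-\nu_x\sigma_*w_2\ge-G_2$. It follows that $\alpha\ge-I-C$ at all late times.
- If $k=3$, then $w_1\ge w_2\ge w_3$, so $\dot\alpha\ge0$. It follows that $\alpha\ge-C$.

In both cases, (17) gives $[-\alpha]_+\le2d+\varepsilon[\zeta_4]_++C$. By (18), $D\le\varepsilon D'+C$. So eventually
$$D'\ge D/(2\varepsilon).\tag{20}$$

*Step 3: The weight of the second prompt is negligible.* We claim that eventually
$$\sigma_*\ge cD^2e^{-\Phi(D')}.\tag{21}$$
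In case 1, this follows from (20) and Lemma 2(b), which give
$$\Phi(D')-\Phi(D)\ge\beta\rho\log D\cdot\log\frac1{2\varepsilon}\ge2\log D.$$

In case 2, let $\Sigma=\sum_e\sigma_e$. Each loser $j$ has $w_j\ge\beta\rho/s$ and $p_j=o(w_j)$. Also $|\mu_x|,|\mu_{x'}|\le C\Sigma$. By (2),
$$|b_j|\le\frac{s|G_j|}{\beta\rho}+o(\Sigma).$$
Since $\Sigma=b_2+2b_3+b_5$, eventually $\|G\|\ge\beta\rho\Sigma/(4s)\ge\beta\rho L/(24s)$.

The constant $\kappa$ of this model does not depend on $\beta$. If $\beta\rho\ge96\kappa$, then (3) gives $L\le Cs^{-2}\le CD^{-2}$. By (5), $m_{(1,2)}\ge2\log D-C$. Thus
$$m_{(2,3)}=r_1-r_3-m_{(1,2)}\le\Phi(D)-2\log D+C.$$
Since $D'\ge D$, this proves (21).

*Step 4: The winner collapses.* Fix $M>0$ and consider late times with $\zeta_4\ge-M$. Then $z_4$ lies in a compact set, so $\sigma'\le C_Me^{-\Phi(D')}$. By (19), (21) and $W(D)\ge c/D$, we get $\sigma'\le C_MG_k/D$. Moreover,
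$$-G_4=\sigma'[(1-p_4)w_4+p_4w_5]\le C_M\sigma'+2G_5.$$
Since $D\to\infty$, at all sufficiently late such times
$$\dot\zeta_4=-(1+\varepsilon^2)G_4-\varepsilon G_k-5G_5\le-\tfrac\varepsilon2G_k-G_5<0.$$
So once $\zeta_4$ is below $-M$ at a late time, it stays below.

Suppose this never happens. Then $\zeta_4$ is bounded, and $G_k$ and $G_5$ are integrable. Hence $I$ and $\theta_5$ are bounded, and so is $d$, by (17). By (18), this contradicts $D'\to\infty$.

As $M$ was arbitrary, $p_4\le e^{\zeta_4}\to0$. Together with $p_5\to0$, this gives $\nu_{x'}\to1$.

**Case 3.** Let $x$ have $1\succ2$, and let $x'$ have both $4\succ5$ and $5\succ4$. Take $\zeta_1=\theta_1$, $\zeta_2=\theta_2$ and $\zeta_j=\theta_j-(\theta_1-\theta_2)$ for $j=4,5$. Start from $\theta=0$.

Whenever $\zeta_4=\zeta_5$, we have $G_4=G_5=0$. So there is a solution with $\theta_4=\theta_5=0$, in which $(\theta_1,\theta_2)$ follows the flow of the first comparison alone.

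If $L\to\inf L=2\log2$, then $-z_2=[\theta_1]_+-\theta_2+O(1)\to\infty$. At late times with $\theta_1$ sufficiently negative,
$$\dot\theta_1=\sigma_{(1,2)}[(1-p_1)w_1+p_1w_2]>0.$$
Thus $\theta_1$ is bounded below, and $\theta_1-\theta_2\to\infty$. Hence $\nu_{x'}\to1$. ∎

### A.3 Proof of Theorem 3

The function $\psi'$ is positive, continuous and nondecreasing.

**(a)** The generator is tame, with $H(u)\sim(\log u)/\beta$ and $f''(t)=\psi'(\beta\log t)/t>0$. Since $\psi''\le2\psi'$ away from $0$, the function $f''$ is nonincreasing when $\beta\le1/2$. Theorem 1 applies.

**(b)** Put $v=\beta s$, $\Psi(v)=-\psi(-v)$, $\gamma=1/(8N\kappa)$ and $Y=\log(N/L)\ge0$. By (2), (3) and (4), a comparison $(i,j)$ of largest loss satisfies
$$\frac{dY}{dv}\ge2\gamma\big[(1-p_i)\psi'(\beta z_i)+p_i\psi'(\beta z_j)\big].\tag{22}$$
The bracket is at least $\Psi'(v)$, so $Y\ge2\gamma\Psi(v)$. Also $\Psi(v)-\Psi(\gamma v)\le\log(1/\gamma)$, because $\Psi'(v)\le1/v$.

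Define $v_0$ by $2\gamma\Psi(v_0)=\log(2N/\gamma)$. For $v\ge v_0$ we have $Y\ge\log(2N/\gamma)$, and so $L\le1$. By (5), every winner $i$ then satisfies
$$r_i\ge Y-\log(2N)-\Psi(v)\ge Y-\Psi(\gamma v)-\log(2N/\gamma).\tag{23}$$
In particular, $\beta z_i\ge-\gamma v$.

Suppose that $v\ge v_0$ and $Y<\Psi(\gamma v)$. If $p_i\le1/2$, the bracket in (22) is at least $\Psi'(\gamma v)/2$. If $p_i>1/2$, then $r_i>0$ and $r_j>-Y>-\Psi(\gamma v)$, which gives the same bound. So $Y-\Psi(\gamma v)$ cannot decrease while it is negative, and it stays at least $-\Psi(v_0)$.

By (23), $\psi(\beta z_i)\ge-\Psi(v_0)-\log(2N/\gamma)$ for $v\ge v_0$. For $v\le v_0$, we have $\beta z_i\ge-v_0$. The claim holds with
$$B=\Psi^{-1}\big(\Psi(v_0)+\log(2N/\gamma)\big).$$

**(c)** Choose a unit vector $\theta^*$ and $g>0$ such that $\langle\theta^*,\xi(x,y_w)-\xi(x,y)\rangle\ge g$ for all prompts and all $y\ne y_w$. Let $\partial$ denote the derivative in direction $\theta^*$. For each comparison, $\partial z_i\ge g(1-p_i)$ and $\partial(z_i-z_j)\ge g$.

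Once $L<\log2$, all margins stay positive, so $w_i\ge w_j$. From then on,
$$\|\nabla_\theta L\|\ge-\partial L=\sum_{e=(i,j)}\sigma_e\big[(w_i-w_j)\,\partial z_i+w_j\,\partial(z_i-z_j)\big]\ge gF,$$
with $F$ as in case (A) of A.1.

Redefine $s$ as the length of the parameter path times the diameter of the feature set. The gradients of $z_i$ and $\log\nu_x$ are differences of averages of features, so the first three inequalities in (3) hold. The last display gives (6). It also gives $s\to\infty$, since $F>0$ at every finite parameter. Case (A) of A.1 uses no other property of the run to prove convergence, so the conclusion follows. ∎

## Appendix B: Technical Lemmas and Their Proofs

**Proof of Lemma 1.** The vector $\zeta$ depends only on the next-token logits at prefixes of in-sample responses. Let $J$ be its Jacobian with respect to these logits.

Each $p_i$ and $\nu_x$ is a sum of products of boundedly many softmax probabilities. Their logarithms are therefore uniformly Lipschitz in the logits, and $J$ is bounded.

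Given $v\in\mathbb R^n$, extend $v$ by zero to out-of-sample responses and tilt $\pi$ by $e^{hv}$. This changes $\zeta$ by exactly $hv$. The tilt is realized by adding $\log\mathbb E_\pi[e^{hv}\mid\text{prefix, token}]$ to each logit. The derivative of this term at $h=0$ is at most $\|v\|_\infty$ in absolute value. Thus $J$ has a uniformly bounded right inverse.

It follows that the spectrum of $K=J\Gamma J^\top$ stays in a compact subset of $(0,\infty)$. Gradient flow satisfies $\dot\zeta=-KG$ and is therefore regular.

Along a descent step with frozen gradient $g$, we have $\|\nabla_\theta L-g\|\le\|g\|/2$. Hence $dL/d\tau\le-\|g\|^2/2$ and $\|\dot\zeta\|\le C\|g\|$. Since $\|g\|$, $\|\nabla_\theta L\|$ and $\|G\|$ are comparable, this run is regular too. ∎

**Lemma 2.** *Let $f$ be a tame generator.*

*(a) If $H=o(u^2)$, then $W$ is eventually decreasing, $W(s)=s^{-1+o(1)}$, and $\Phi(s)=s^{o(1)}$. For fixed $\gamma,\delta\in(0,1)$ and $s\to\infty$,*
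$$\Phi(s)-\Phi(\gamma s)=o(\log s),\qquad\Phi(s^{1-\delta/3})\ge(1-\delta)\Phi(s).$$

*(b) If $H\ne o(u^k)$, where $k\in\{1,2\}$, then $W(s)\ge\beta\rho(\log s)^{k-1}/s$ for large $s$, with $\rho>0$ depending only on $f$.*

**Proof.** Let $P=1+\lim uH''/H'$. L'Hôpital's rule gives
$$\frac{uH'}{H}\to P,\qquad\frac{\log H}{\log u}\to P,\qquad\frac{\log H'}{\log u}\to P-1.$$
In particular $P\ge0$. With $u=\log s$, we have $W(s)=\beta H'(u)/s$ and $W'(s)=\beta(H''(u)-H'(u))/s^2$.

(a) Here $P\le2$, which gives the first three assertions. Also $uH'\le3H$ for large $u$. Hence $H'(u)=o(u)$, which gives the estimate for $\Phi(s)-\Phi(\gamma s)$. The same inequality shows that $H/u^3$ is eventually nonincreasing, so
$$H((1-\delta/3)u)\ge(1-\delta/3)^3H(u)\ge(1-\delta)H(u).$$

(b) The limit of $H/u^k$ is positive, so $P\ge k\ge1$. For large $u$ we therefore have $H'\ge H/(2u)\ge\rho u^{k-1}$. ∎
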